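\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
\textbf{\LARGE Exactness of the modularity total variation relaxation by repeated squaring}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
A standard way to locate a community in a network is to look for a set of nodes of maximum modularity. Cristofari, Rinaldi and Tudisco proved that, up to an explicit factor, this maximum equals the maximum of the modularity total variation $TV_Q$ over a box. Their argument identifies $TV_Q$ with a Lov\'asz extension and expands it along the level sets of a vector. We give a proof of a few lines that needs neither step. Factoring a difference of squares shows that the entrywise square of a maximizer on the unit cube is again a maximizer, and repeated squaring then converges to the indicator vector of an optimal set.

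\bigskip
\noindent\textbf{MSC2020 subject classifications.} 90C27. 90C26. 91D30. 91C20.

\section{Introduction}

Many networks contain groups of nodes that interact much more with one another than with the remaining nodes. The modularity of Newman and Girvan \cite{NG} is a widely used score for such groups. It compares the edge weight found inside a set with the weight that the node degrees alone would predict.

We first fix the notation, which agrees with \cite{CRT}. The network $G$ has nodes $V=\{1,\dots,n\}$ and a symmetric, entrywise nonnegative weight matrix $A\neq0$. Its degrees are $d_i=\sum_j A_{ij}$ and its volume is $\vol G=\sum_i d_i>0$. We write $\one_S\in\{0,1\}^n$ for the indicator vector of $S\subseteq V$, and $\one=\one_V$. Powers of a vector are taken entrywise, so that $y^2=(y_1^2,\dots,y_n^2)$.

\begin{definition}[Modularity and leading modules]
The modularity of $S\subseteq V$ is
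$$
Q(S)=\frac1{\vol G}\sum_{i,j\in S}\Big(A_{ij}-\frac{d_id_j}{\vol G}\Big).
$$
We set $Q^*=\max_{S\subseteq V}Q(S)$ and call $S$ a leading module if $Q(S)=Q^*$.
\end{definition}

Computing a leading module is NP-hard \cite{Brandes}, which has motivated a number of continuous formulations. The spectral method \cite{Newman} relaxes the problem to a matrix eigenvalue problem, in general with a different optimal value. Formulations in terms of total variation were studied in \cite{Boyd,Hu}. Tudisco, Mercado and Hein \cite[Theorem~3.7]{TMH} found a relaxation that is \emph{exact}: they recover $Q^*$ from the maximum of a nonlinear Rayleigh quotient. Cristofari, Rinaldi and Tudisco \cite[Theorem~1]{CRT} then showed that one may instead maximize the numerator of that quotient, the modularity total variation, over any box $[-a,b]^n$ with $a,b>0$. This theorem is the basis of their \texttt{FAST-ATVO} algorithm and is the subject of the present note.

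The proofs in \cite{CRT,TMH} rest on the Lov\'asz extension \cite{Bach,Lovasz}, as does the general framework of Jost and Zhang, which includes modularity among its applications \cite[Section~4.8]{JZ}. In this approach one first represents the objective, at every vector, as a weighted sum or an integral over the level sets of that vector. Exactness is then deduced from the representation.

Our contribution is a proof of \cite[Theorem~1]{CRT}, in full generality, that dispenses with the representation. It involves no sorting, no integration, no convexity theory and no case distinctions. Its main step is the factorization $s^2-t^2=(s-t)(s+t)$.

The device behind the proof comes from other areas. Writing $y$ as the midpoint of $y^2$ and $2y-y^2=1-(1-y)^2$ is a standard way to see that the extreme points of the positive part of the unit ball of a $C^*$-algebra are projections, a result that goes back to Kadison \cite{Kadison}. Iterating the same two maps drives erasure probabilities to $0$ or $1$ in Ar{\i}kan's channel polarization \cite{Arikan}. Moreover, Lemma~\ref{lem:square} below is an instance of the additivity of Lov\'asz extensions on similarly ordered vectors (see \cite{Schmeidler} and \cite[Proposition~2.1]{JZ}), although we verify it directly. What we add is the use of squaring to prove the exactness of a total variation relaxation, for which we know of no earlier source. None of the cited results is used in our proofs.

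Section~\ref{sec:main} contains the proof, a consequence for the location of the maximizers, and a comparison with the level set approach. Section~\ref{sec:conclusions} concludes.

\section{Exact modularity relaxation via repeated squaring}\label{sec:main}

Let $M_{ij}=d_id_j/\vol G-A_{ij}$. The \emph{modularity total variation} of \cite{CRT} is the continuous function
$$
TV_Q(x)=\frac12\sum_{i,j\in V}M_{ij}\,|x_i-x_j|,\qquad x\in\R^n .
$$
Its values on indicator vectors come from a standard computation (compare \cite[Lemma~3]{CRT}). The matrix $M$ is symmetric and its $i$th row sums to $d_i-d_i=0$. Hence, for every $S\subseteq V$,
\begin{equation}\label{eq:vertex}
TV_Q(\one_S)=\sum_{i\in S,\;j\notin S}M_{ij}=-\sum_{i,j\in S}M_{ij}=\vol G\cdot Q(S).
\end{equation}
We need just one further identity.

\begin{lemma}\label{lem:square}
For every $y\in[0,1]^n$,
\begin{equation}\label{eq:square}
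TV_Q(y^2)+TV_Q\big((\one-y)^2\big)=2\,TV_Q(y).
\end{equation}
\end{lemma}

\begin{proof}
For $s,t\in[0,1]$ we have
$$
|s^2-t^2|+|(1-s)^2-(1-t)^2|=|s-t|\,(s+t)+|s-t|\,(2-s-t)=2\,|s-t|.
$$
Take $s=y_i$ and $t=y_j$, multiply by $M_{ij}/2$ and sum over $i,j$.
\end{proof}

\begin{theorem}[Cristofari, Rinaldi and Tudisco \cite{CRT}]\label{thm:main}
Let $a,b>0$. If $x^*$ maximizes $TV_Q$ over $[-a,b]^n$, then
$$
TV_Q(x^*)=\vol G\cdot(a+b)\cdot\max_{S\subseteq V}Q(S).
$$
\end{theorem}

\begin{proof}
The map $x\mapsto(x+a\one)/(a+b)$ takes the box onto $[0,1]^n$ and divides $TV_Q$ by $a+b$. So the image $y$ of $x^*$ maximizes $TV_Q$ over $[0,1]^n$, with value $m=TV_Q(x^*)/(a+b)$.

Both $y^2$ and $(\one-y)^2$ lie in $[0,1]^n$. Thus the two terms on the left of \eqref{eq:square} are at most $m$ and add up to $2m$, which means that $y^2$ is also a maximizer. By the same reasoning, so are $y^4,y^8,\dots$ These vectors converge to $\one_{S^*}$, where $S^*=\{i:y_i=1\}$, and continuity gives $TV_Q(\one_{S^*})=m$. Since every $\one_S$ lies in $[0,1]^n$, we get $m=\max_S TV_Q(\one_S)$, which equals $\vol G\cdot\max_S Q(S)$ by \eqref{eq:vertex}.
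\end{proof}

The proof also shows that a leading module can be read off from the active constraints of any maximizer.

\begin{corollary}\label{cor:active}
For $x^*$ as in Theorem~\ref{thm:main}, both $\{i:x_i^*=b\}$ and $\{i:x_i^*=-a\}$ are leading modules. If $Q^*>0$, both sets are nonempty, and in particular $x^*$ lies on the boundary of the box.
\end{corollary}

\begin{proof}
The first set is the set $S^*$ above, and $\vol G\cdot Q(S^*)=m=\vol G\cdot Q^*$. The second is obtained in the same way from $\one-y$, which is a maximizer because $TV_Q(\one-y)=TV_Q(y)$. The last claim follows from $Q(\emptyset)=0$.
\end{proof}

This recovers the boundary statement of \cite[Corollary~1]{CRT}. The hypothesis $Q^*>0$, implicit there, is needed: if $Q^*=0$, then the interior point $0$ is a maximizer.

\subsection{Comparison with the level set approach}

The proof in \cite{CRT} has three steps besides the computation \eqref{eq:vertex}. It sorts the entries of a vector and rearranges a multiple sum to identify the Lov\'asz extension of a cut function. It then writes $Q$ as a difference of two scaled cut functions, in order to transfer this identity to $TV_Q$. Finally, it bounds the resulting sum over level sets by a telescoping sum. Lemma~\ref{lem:square} and the limit of $y,y^2,y^4,\dots$ replace all three steps.

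The most economical form of the level set approach that we know uses the coarea formula, or equivalently a uniformly random threshold (see \cite{Bach} and \cite[Proposition~3.4]{TMH}). For $y\in[0,1]^n$ one introduces the sets $S_\tau=\{i:y_i>\tau\}$, checks that the thresholds $\tau$ for which $S_\tau$ separates $i$ from $j$ form an interval of length $|y_i-y_j|$, and exchanges summation and integration to obtain
\begin{equation}\label{eq:coarea}
TV_Q(y)=\vol G\int_0^1Q(S_\tau)\,d\tau .
\end{equation}
That argument is also short, and our saving over it lies in the ingredients rather than in the number of lines. The family of sets $S_\tau$ and the integral representation \eqref{eq:coarea} give way to the three-term algebraic identity \eqref{eq:square}. The only analysis left is the continuity of $TV_Q$ and the fact that $s^k\to0$ for $0\le s<1$.

Formula \eqref{eq:coarea} also shows that every $y\in[0,1]^n$, optimal or not, has a threshold set with $\vol G\cdot Q(S_\tau)\ge TV_Q(y)$. Although Theorem~\ref{thm:main} does not need this rounding guarantee, squaring yields it too. Consider the compact set
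$$
K=\{z\in[0,1]^n: z_i\le z_j\text{ whenever }y_i\le y_j\},
$$
which contains $y$. If $z\in K$, then $z^2$ and $\one-(\one-z)^2$ belong to $K$, and by \eqref{eq:square} their $TV_Q$ values add up to $2\,TV_Q(z)$. Repeatedly squaring a maximizer of $TV_Q$ over $K$ therefore produces, in the limit, a vector $\one_S\in K$ with $TV_Q(\one_S)\ge TV_Q(y)$. The condition $\one_S\in K$ says exactly that $S=S_\tau$ for some real $\tau$.

\section{Conclusions}\label{sec:conclusions}

We derived the exactness of the modularity total variation relaxation from one observation: on the unit cube, the set of maximizers is closed under squaring. The particular form of $M$ was used only in \eqref{eq:vertex}, and the signs of its entries played no role. The same proof thus shows that $\sum_{i,j}W_{ij}|x_i-x_j|$ attains its maximum over $[-a,b]^n$ at a vertex for every real matrix $W$. In particular, it applies to the maximum cut problem with signed weights, and to modularity with any symmetric null model whose expected degrees are those of $G$.

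\end{document}
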